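\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hyp}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}

\title{Fixed Effects Binary Choice Models with Errors That Are Parametric Only in the Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study static binary choice panels with fixed effects, i.i.d.\ errors and bounded, continuous regressors. We show that root-$n$ estimation does not require a parametric error distribution $F$. The cdf $F$ may be unknown and nonparametric on an interval shorter than the range of the regression index, provided that it is exactly exponential on each side of this interval. Four periods suffice if $F$ is strictly increasing and its tails have a common rate that bounds its hazard and reversed hazard. Eight periods suffice for any continuous $F$ with such tails. Under a support condition on the individual effects, we construct an asymptotically normal GMM estimator that does not require knowing the interval. We also prove a converse. A class of distributions that is unrestricted on an interval $J$ and permits locally uniform root-$n$ estimation exists if and only if there are at least four periods and $J$ is shorter than the range of the index.
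\end{abstract}

\section{Introduction}

This paper asks how much must be known about the error distribution to estimate a short binary panel at the parametric rate. The data are $n$ independent copies of $(Y_t,X_t)_{t=1,\dots,T}$, where $T\ge2$ is fixed and
\begin{equation}\label{eq:model}
Y_t=\mathbf 1\{X_t'\beta_0+\gamma-\eps_t\ge0\}.
\end{equation}
The individual effect $\gamma$ may depend on all the regressors, and the $\eps_t$ are i.i.d.\ with cdf $F$. For logistic $F$, the conditional likelihood of \cite{rasch} yields a root-$n$ estimator of $\beta_0\in\R^K$. With two periods, no other smooth $F$ with full support allows this \citep{ch10}. Extending an example of \cite{johnson}, \cite{ddm} show that longer panels accommodate more distributions, namely those whose odds are sums of $T-1$ exponentials. Their family is still finite dimensional, and they note that it does not become dense as $T$ grows. They ask whether other distributions lead to point identification.

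\medskip
We show that from four periods on, an infinite-dimensional family does, and that it also allows root-$n$ estimation. We suppose that $F$ has exponential tails outside an unknown interval of length $L$, inside which it is nonparametric. Consider an individual whose index $a_t:=X_t'\beta_0$ is higher by at least $L$ in periods 3 and 4 than in periods 1 and 2. Wherever $\gamma$ lies, either the first two periods both fall in the lower tail or the last two both fall in the upper tail. If the two tail rates equal one, at least one of
\begin{equation}\label{eq:intro}
Y_1e^{a_2-a_1}-Y_2\qquad\text{and}\qquad(1-Y_4)e^{a_4-a_3}-(1-Y_3)
\end{equation}
thus has mean zero given the regressors and $\gamma$. We do not know which one. But they are conditionally independent, so their product always has mean zero.

\medskip
We build on this fact when the regressors are continuous and the range of the index exceeds $L$. With four periods, equal tail rates and a shape restriction on $F$, we obtain point identification for every distribution of the individual effects. With eight periods, the last two restrictions can be dropped if the individual effects satisfy a support condition. Under that condition, we construct in both cases a root-$n$ consistent, asymptotically normal estimator. It involves no estimate of $F$, and the distribution of $\gamma$ need not vary smoothly with the regressors. For a dense subset of the four-period family, the product of the terms in \eqref{eq:intro} also carries all the information that would be available if $F$ were known.

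\medskip
Next, we determine when such a result is possible. Suppose that one wishes to leave $F$ unrestricted on an interval $J$, and is willing to assume anything about it elsewhere. Our main theorem, Theorem~\ref{thm:main}, states that locally uniform root-$n$ estimation can be achieved if and only if $T\ge4$ and $J$ is shorter than the range of the index. In particular, each tail must be restricted, however long the panel. With three periods, every class that is unrestricted on an interval contains a cdf under which relative effects cannot be estimated faster than $(n\log n)^{-1/3}$, even if that cdf is known.

\medskip
Several methods already dispense with a parametric $F$. The maximum score approach of \cite{manski} identifies relative effects, including with bounded regressors \citep{zhu}, but has cube-root asymptotics \citep{kp}. Smoothing improves the rate under further conditions, without reaching root-$n$ \citep{cmv}. \cite{lee} and \cite{hl} obtain root-$n$ estimators by restricting the dependence between $\gamma$ and the regressors, and \cite{magnac} does so for particular dependent errors. \cite{lw} also model only the tails of a binary response. They use increasingly extreme regressors and obtain slower rates. To our knowledge, ours is the first root-$n$ estimator for \eqref{eq:model} that combines a nonparametric $F$ with the absence of any exclusion or functional form restriction on the distribution of $\gamma$ given the regressors.

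\medskip
Our moment condition is an instance of functional differencing \citep{bon}. Each term in \eqref{eq:intro} is a quasi-difference of the kind introduced by \cite{ch92} and \cite{wool}. \cite{alp} and \citet[Section 3.3]{bdg} use such differences in the exponential binary choice model, where the latent index has to remain in a half-line. Multiplying two terms of which only one needs to be centered is familiar from doubly robust estimation \citep{rr}. Here it is the individual effect that decides which term is centered.

\medskip
Section~\ref{sec:id} deals with identification and Section~\ref{sec:est} with estimation. Section~\ref{sec:nec} gives the converse results and Section~\ref{sec:conc} concludes. The proofs are in the appendix.

\section{Identification}\label{sec:id}

\subsection{The model and moment conditions}

Let $Y=(Y_1,\dots,Y_T)'$ and $X=(X_1',\dots,X_T')'$. We write $u^+=\max(u,0)$ and denote by $|J|$ the length of an interval $J$.

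\begin{hyp}[Model]\label{as:model}
Equation \eqref{eq:model} holds with $\beta_0\neq0$, and:
\begin{enumerate}
\item the $\eps_t$ are i.i.d.\ with cdf $F$, and independent of $(X,\gamma)$;
\item $X$ has a bounded density and its support is $\cX^T$, where $\cX\subset\R^K$ is compact and convex with nonempty interior.
\end{enumerate}
\end{hyp}

The second condition excludes discrete regressors and time dummies. The range of the index is $D:=\max_{x,\tilde x\in\cX}(x-\tilde x)'\beta_0$.

\begin{hyp}[Exponential tails]\label{as:tails}
$F$ is continuous and, for some unknown $u_-,u_+\in\R$ and $c_-,c_+,\rho_0>0$,
$$F(u)=c_-e^{u}\ \text{ for }u\le u_-,\qquad 1-F(u)=c_+e^{-\rho_0u}\ \text{ for }u\ge u_+.$$
Taking $u_-$ as large and $u_+$ as small as possible, $L:=u_+-u_-<D$.
\end{hyp}

Setting the rate of the lower tail to one is the scale normalization. We have $L\ge0$, since one tail is strictly convex and the other strictly concave. With four periods, we add the following condition.

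\begin{hyp}[Shape]\label{as:shape}
$\rho_0=1$, and $F$ is strictly increasing with a density $f$ such that $f\le\min(F,1-F)$.
\end{hyp}

Apart from the requirement $L<D$, Assumptions~\ref{as:tails}--\ref{as:shape} hold for the sum of a standard Laplace variable and any independent bounded variable. After rescaling, they hold for any log-concave density with exponential tails of a common rate, such as that of \cite{huber}. More generally, take a cdf that is Lipschitz, strictly increasing and $(0,1)$-valued on a compact interval containing its median. If we continue it outside that interval by sufficiently steep exponential tails and rescale, the assumptions hold again. Up to scale, the family is therefore dense among all distributions, though closer approximations generally require a larger $D$. The normal and logistic distributions themselves do not belong to it.

\medskip
For $\theta=(b,\rho)$, let $d_1(b)=(X_2-X_1)'b$, $d_2(b)=(X_4-X_3)'b$ and
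$$m^-(\theta)=Y_1e^{d_1(b)}-Y_2,\qquad m^+(\theta)=(1-Y_4)e^{\rho d_2(b)}-(1-Y_3).$$
We let $m=m^-m^+$ and $\theta_0=(\beta_0,\rho_0)$.

\begin{thm}\label{thm:mom}
Let $T\ge4$ and suppose that \eqref{eq:model} and Assumptions~\ref{as:model}.1 and \ref{as:tails} hold. On the event $\min(a_3,a_4)-\max(a_1,a_2)\ge L$,
\begin{equation}\label{eq:mom}
\E[m(\theta_0)|X,\gamma]=\E[m^-(\theta_0)|X,\gamma]\;\E[m^+(\theta_0)|X,\gamma]=0.
\end{equation}
\end{thm}

The argument concerns one individual at a time. It thus remains valid if $F$ varies across individuals, in a way that depends on $(X,\gamma)$, as long as the tail rates are common and $L$ bounds the lengths of the central intervals.

\subsection{Point identification}

Two difficulties remain. The event in Theorem~\ref{thm:mom} depends on the unknown $L$, and a product of two terms may have spurious roots. We address both by adding restrictions. Some results use the following condition, which holds for instance if $\gamma$ has a positive conditional density that is jointly continuous in $(x,\gamma)$.

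\begin{hyp}[Individual effects]\label{as:fe}
There is a finite measure $\mu$ with support $\R$ such that $\P(\gamma\in\cdot\,|X)\ge\mu$ almost surely.
\end{hyp}

We distinguish two cases.
\begin{itemize}
\item[(a)] $T=4$ and Assumption~\ref{as:shape} holds. We then fix $\rho=1$, identify $\theta$ with $b$ and let $M=m$. Periods $1,2$ are called low and periods $3,4$ high.
\item[(b)] $T=8$. With $\tilde m^-$ and $\tilde m^+$ the analogues of $m^-$ and $m^+$ for periods 5 to 8, we let $M=m\cdot(\tilde m^+,\tilde m^-,\tilde m^-\tilde m^+)'$. Periods $1,2,5,6$ are low and the others are high.
\end{itemize}
Longer panels reduce to these cases by discarding periods. For $b\ne0$ and $\ell\ge0$, define
$$g(b)=\min_{t\text{ high}}X_t'b-\max_{t\text{ low}}X_t'b,\qquad w(b,\ell)=\big(g(b)/\|b\|-\ell\big)^+.$$
Let $\cS$ be the set of $(\theta,\ell)$, with $b\neq0$, $\rho>0$ and $\ell\ge0$, such that almost surely
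\begin{gather}
d_1(b)^+\,\E[Y_2-Y_1|X]\ge0,\label{eq:R1}\\
w(b,\ell)\,\E[M(\theta)|X]=0,\label{eq:R2}
\end{gather}
and, in case (a) only,
\begin{equation}\label{eq:R3}
d_1(b)^+\,\E[m^-(\theta)(1-Y_4)|X]\ge0,\qquad d_2(b)^+\,\E[Y_1m^+(\theta)|X]\ge0.
\end{equation}
Inequality \eqref{eq:R1} is that of \cite{manski}. The set $\cS$ depends only on the distribution of the data. Finally, let $\ell^*=L/\|\beta_0\|$ and $\bar\ell=D/\|\beta_0\|$, so that $\ell^*<\bar\ell$.

\begin{thm}\label{thm:id}
Suppose that Assumptions~\ref{as:model}--\ref{as:tails} hold, in case (a) or (b). Then:
\begin{enumerate}
\item $(\theta_0,\ell)\in\cS$ for all $\ell\ge\ell^*$.
\item In case (a), and in case (b) under Assumption~\ref{as:fe}, every $(\theta,\ell)\in\cS$ with $\ell<\bar\ell$ satisfies $\theta=\theta_0$. Hence $\theta_0$ is point identified: it is the first component of the element of $\cS$ with the smallest $\ell$.
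\item Under Assumption~\ref{as:fe}, this smallest $\ell$ equals $\ell^*$.
\end{enumerate}
\end{thm}

In case (a), identification holds for every distribution of $\gamma|X$, because \eqref{eq:R3} removes the spurious root. In case (b), we use individuals whose regressors are almost the same in the two halves of the panel. For them, the mean of the last component of $M$ given $(X,\gamma)$ is almost a square, so it cannot average to zero by cancellation.

\section{GMM estimation}\label{sec:est}

\subsection{A root-$n$ consistent estimator}

Let $\Theta$ be a compact set on which $b\ne0$ and $\rho>0$, with $\theta_0$ in its interior. Counting each equality twice, we write the restrictions defining $\cS$ as finitely many inequalities $\E[q_j(\theta,\ell)|X]\ge0$. Our instruments are the functions $\chi_\xi=(r-\|X-c\|)^+$, indexed by $\xi=(c,r)\in\R^{KT}\times[0,1]$. Sample means are denoted by $\P_n$.

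\medskip
The first step estimates $\cS$ by a level set, in the spirit of \cite{cht} and \cite{as}:
$$\widehat\cS=\{(\theta,\ell)\in\Theta\times[0,\infty):S_n(\theta,\ell)\le n^{-1/4}\},\quad S_n(\theta,\ell)=\max_j\sup_\xi\big(-\P_n[\chi_\xi q_j(\theta,\ell)]\big).$$
Let $(\tilde\theta,\tilde\ell)$ be an element of $\widehat\cS$ with the smallest $\ell$, and let $\tilde\beta$ be its slope component. We then move the threshold away from the boundary by setting
$$\hat\ell=\frac12\Big(\tilde\ell+\max_{i\le n}|(X_{i2}-X_{i1})'\tilde\beta|/\|\tilde\beta\|\Big).$$
The second step is GMM with a continuum of instruments, as in \cite{dl}:
$$\hat\theta\in\arg\min_{\theta:\,(\theta,\hat\ell)\in\widehat\cS}\ \int\big\|\P_n[\chi_\xi\,w(\tilde\beta,\hat\ell)\,M(\theta)]\big\|^2d\xi.$$
If one of these sets is empty, $\hat\theta$ is chosen arbitrarily.

\medskip
Let $P$ be the distribution of $(Y,X)$. We call $(P_n)$ a \emph{local sequence} if it converges to $P$ in total variation and if $P_n$ is generated, with the same distribution of $X$, by a model that satisfies Assumptions~\ref{as:model}--\ref{as:tails} (and \ref{as:shape} in case (a)) with parameters $\theta_n\to\theta_0$ and $\limsup L_n\le L$. Both $F$ and the distribution of $\gamma|X$ may vary with $n$.

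\begin{thm}\label{thm:est}
Suppose that Assumptions~\ref{as:model}, \ref{as:tails} and \ref{as:fe} hold, in case (a) or (b). Under $P$, and under every local sequence,
$$\sqrt n(\hat\theta-\theta_n)\xrightarrow{d}\mathcal N(0,\Sigma),$$
where $\Sigma$, given in \eqref{eq:Sigma}, is nonsingular and does not depend on the sequence.
\end{thm}

\subsection{Efficiency bound}

The estimator above uses a fixed labeling of the periods and is not designed to be efficient. We now ask whether the moment condition \eqref{eq:mom} itself discards information.

\medskip
We say that a cdf $F$ is \emph{rough} on a nonempty open interval $J$ if:
\begin{enumerate}
\item $F$ is $C^2$, $F'$ is positive and bounded, and $F''$ is bounded and Lipschitz;
\item $F''$ has left and right derivatives everywhere, and the set $Z$ where they differ is a dense subset of $J$;
\item no nonzero number is the difference of two elements of $Z$ in more than one way.
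\end{enumerate}
Such cdfs are obtained by arbitrarily small perturbations of smooth ones (Lemma~\ref{lem:exist}). In case (a), let $R=\E[\nabla_bm(\beta_0)|X]$ and $\Omega=\E[m(\beta_0)^2|X]$.

\begin{thm}\label{thm:eff}
Let $T=4$, suppose that Assumptions~\ref{as:model}--\ref{as:fe} hold and that $F$ is rough on $(u_-,u_+)$. Relabel the periods of each individual so that $a_1<\dots<a_4$. In the model where $F$ is known, the semiparametric information for $\beta_0$ is the nonsingular matrix
$$I_0=\E\big[\mathbf 1\{a_3-a_2\ge L\}\,\Omega^{-1}RR'\big].$$
These cdfs are dense, for the uniform norm, among those satisfying Assumptions~\ref{as:tails}--\ref{as:shape}.
\end{thm}

The matrix $I_0^{-1}$ is the bound of \cite{ch87} for the conditional moment restriction \eqref{eq:mom}, which does not involve the central part of $F$. At these cdfs, knowing that part would thus not lower the bound.

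\section{Necessary conditions}\label{sec:nec}

We no longer impose Assumptions~\ref{as:tails}--\ref{as:shape}. Call a cdf \emph{smooth} if it is $C^3$, with a positive density and three bounded derivatives. A class $\mathcal F$ of cdfs is \emph{unrestricted on} the nonempty open interval $J$ if there are a smooth $F_0$ and a continuous $\omega:J\to(0,\infty)$ such that $F_0+h\in\mathcal F$ for every $C^2$ function $h$ that vanishes outside $J$ and satisfies $|h|+|h'|+|h''|\le\omega$ on $J$. This asks for little: $\omega$ may be very small, and all members of $\mathcal F$ may coincide outside $J$.

\medskip
We say that $\beta_0$ is \emph{root-$n$ estimable over} $\mathcal F$ if a single estimator $\hat\beta$ has the following property. Let $P$ be generated by $\beta_0$, any $F\in\mathcal F$ and any distribution of $\gamma|X$ satisfying Assumption~\ref{as:fe}. Let $P_n$ be generated by the same $F$, the same distribution of $X$, slopes $\beta_n\to\beta_0$ and distributions of $\gamma|X$ such that $P_n\to P$ in total variation. Then $\sqrt n(\hat\beta-\beta_n)$ is bounded in probability under $P_n$. Local uniformity serves to exclude estimators that work only at isolated parameter values.

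\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{as:model} holds and let $J$ be a nonempty open interval. There exists a class that is unrestricted on $J$ and over which $\beta_0$ is root-$n$ estimable if and only if
$$T\ge4\quad\text{and}\quad|J|<D.$$
\end{thm}

Sufficiency comes from Theorem~\ref{thm:est}. For necessity, we show that every class unrestricted on $J$ contains a cdf that is rough on $J$, and that root-$n$ estimation fails even if this cdf is known. Call a sequence $\beta_n\to\beta_0$ \emph{indistinguishable} from $\beta_0$ if, keeping $F$ and the distribution of $X$ fixed, we can choose distributions of $\gamma|X$ such that the total variation distance between $P_n^{\otimes n}$ and $P^{\otimes n}$ tends to zero.

\begin{thm}\label{thm:neg}
Suppose that Assumptions~\ref{as:model} and \ref{as:fe} hold and that $F$ is known and rough on $J$. Let $v\in\R^K$.
\begin{enumerate}
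\item If $T\le3$, then $c\beta_0$ is observationally equivalent to $\beta_0$ for all $c$ close to one. Moreover, $\beta_0+\delta_nv$ is indistinguishable from $\beta_0$ whenever $0<\delta_n=o((n\log n)^{-1/3})$.
\item If $|J|\ge D$, then for any $T$ there is $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$ such that $\beta_0+\delta_nv$ is indistinguishable from $\beta_0$.
\end{enumerate}
\end{thm}

Since $v$ is arbitrary, the rate bounds apply to ratios of coefficients too. Our last result shows that when the unrestricted interval is long, four periods leave few alternatives to exponential tails.

\begin{prop}\label{prop:tails}
Let $T=4$ and suppose that Assumption~\ref{as:model} holds. Let $F$ be rough on a bounded interval $J$ with $|J|\ge D/2$, and real analytic on the two open half-lines outside $J$. If $\beta_0$ is root-$n$ estimable over $\{F\}$, then each of the functions $1/F(u)$, $u<\inf J$, and $1/(1-F(-u))$, $u<-\sup J$, has the form
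$$\kappa+Ce^{-\alpha u}\quad\text{or}\quad\kappa-Cu,\qquad C,\alpha>0,\ \kappa\in\R.$$
\end{prop}

In the first form, $\kappa=0$ gives an exponential tail and $\kappa=1$ a logistic one. The second form is a Pareto tail of index one.

\section{Conclusion}\label{sec:conc}

With continuous regressors, four periods are the point at which root-$n$ estimation of the fixed effects binary choice model becomes compatible with an error distribution that is unrestricted on an interval. The price is a restriction on both tails, and an index that can cross the interval. Theorem~\ref{thm:main} shows that neither can be avoided. Only individuals whose index does cross the interval contribute to $I_0$, so the information may be small when $L$ is close to $D$.

\medskip
We have not determined whether fewer than eight periods suffice without Assumption~\ref{as:shape}. It would also be useful to know which rates can be attained when the regressors are unbounded and the tails are only asymptotically exponential.

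\appendix
\section{Proofs of the results}

We write $F_t=F(a_t+\gamma)$, $\bar F_t=1-F_t$ and $d_j=d_j(\beta_0)$. By Assumption~\ref{as:model}.2, every nonempty relatively open subset of $\cX^T$ has positive probability, and the $a_t$ are almost surely distinct. The support of $(a_1,\dots,a_T)$ is the $T$-th power of an interval of length $D$.

\subsection{Theorem~\ref{thm:mom}}

Let $\phi(u)=e^{-u}F(u)$ and $\psi(u)=e^{\rho_0u}(1-F(u))$. Then
\begin{equation}\label{eq:AB}
\begin{aligned}
A&:=\E[m^-(\theta_0)|X,\gamma]=F_1e^{d_1}-F_2=e^{a_2+\gamma}\,[\phi(a_1+\gamma)-\phi(a_2+\gamma)],\\
B&:=\E[m^+(\theta_0)|X,\gamma]=\bar F_4e^{\rho_0d_2}-\bar F_3=e^{-\rho_0(a_3+\gamma)}[\psi(a_4+\gamma)-\psi(a_3+\gamma)].
\end{aligned}
\end{equation}
The $Y_t$ are independent given $(X,\gamma)$, so $\E[m(\theta_0)|X,\gamma]=AB$. If $\max(a_1,a_2)+\gamma\le u_-$, then $A=0$. Otherwise $\min(a_3,a_4)+\gamma>u_-+L=u_+$, and $B=0$.

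\medskip
We record two more consequences of \eqref{eq:AB}. First, $A\to e^{d_1}-1$ as $\gamma\to\infty$, and $B\to e^{\rho_0d_2}-1$ as $\gamma\to-\infty$. Second, under Assumption~\ref{as:shape}, $\phi$ is nonincreasing and $\psi$ is nondecreasing. Hence $A\ge0$ if $d_1\ge0$, and $B\ge0$ if $d_2\ge0$.

\subsection{Theorem~\ref{thm:id}}

\paragraph{Part 1.} Inequality \eqref{eq:R1} holds because $F$ is nondecreasing, and \eqref{eq:R3} follows from the signs of $A$ and $B$. Every component of $M$ is $m$ times a factor that is independent of $m$ given $(X,\gamma)$. Theorem~\ref{thm:mom} thus gives \eqref{eq:R2}.

\paragraph{Parts 2 and 3: direction of $b$.} Let $(\theta,\ell)\in\cS$ with $\ell<\bar\ell$, and put $\lambda=\ell\|\beta_0\|<D$. If $b$ is not a positive multiple of $\beta_0$, the event $d_1(b)>0>d_1$ has positive probability. On this event $\E[Y_2-Y_1|X]<0$. In case (a), this is because $F$ is strictly increasing. In case (b), it is because $F$ is strictly increasing in its tails and $\gamma|X$ has full support. This contradicts \eqref{eq:R1}. Hence $b=c\beta_0$ with $c>0$, and \eqref{eq:R2} states that $\E[M(\theta)|X]=0$ almost surely on $\{g(\beta_0)>\lambda\}$.

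\paragraph{Case (a).} Consider the event $\{d_1>0,\,d_2>0,\,g(\beta_0)>\max(L,\lambda)\}$, which has positive probability. On it, define
\begin{equation}\label{eq:UV}
U=\E[F_1B|X]\ge0,\qquad V=\E[A\bar F_4|X]\ge0,\qquad W=\E[F_1\bar F_4|X]>0,
\end{equation}
and $s_j=e^{cd_j}-e^{d_j}$, which has the sign of $c-1$. Given $(X,\gamma)$, the means of $m^-(b)$ and $m^+(b)$ are $A+s_1F_1$ and $B+s_2\bar F_4$. As $AB=0$, \eqref{eq:R2} and \eqref{eq:R3} become
$$s_1U+s_2(V+s_1W)=0,\qquad V+s_1W\ge0,\qquad U+s_2W\ge0.$$
If $c>1$, the first expression is positive. If $c<1$, the last inequality gives $U>0$, and the first expression is then negative by the second inequality. So $c=1$.

Now impose Assumption~\ref{as:fe} and suppose that $\lambda<L$. The event
$$\{d_1>0,\ d_2>0,\ \lambda<a_3-a_2<L<a_4-a_1\}$$
has positive probability. On it, $AB\ge0$ for all $\gamma$. Moreover, the intervals $(u_--a_2,u_--a_1)$ and $(u_+-a_4,u_+-a_3)$ intersect. For $\gamma$ in their intersection, the extremal choice of $u_-$ and $u_+$ and the monotonicity of $\phi$ and $\psi$ give $A>0$ and $B>0$. Thus $\E[m(\beta_0)|X]>0$, contradicting \eqref{eq:R2}.

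\paragraph{Case (b).} For $x\in\cX^4$, let $h(x,\gamma)$ be the mean of $m(\theta)$ given $(X_1,\dots,X_4)=x$ and $\gamma$. It is bounded and continuous. Since $F$ is uniformly continuous, its continuity in $x$ is uniform in $\gamma$. Fix $x$ such that
\begin{equation}\label{eq:x}
x_1'\beta_0<x_2'\beta_0,\qquad x_3'\beta_0<x_4'\beta_0,\qquad(x_3-x_2)'\beta_0>\lambda.
\end{equation}
As $X$ approaches $(x,x)$, the third component of $M$ satisfies
\begin{equation}\label{eq:square}
\E[M_3(\theta)|X]=\E[h(x,\gamma)^2|X]+o(1)\ge\int h(x,\gamma)^2d\mu(\gamma)+o(1).
\end{equation}
The left-hand side is almost surely zero near $(x,x)$. Hence $h(x,\cdot)\equiv0$.

Evaluate $a_t$ and $d_j$ at $x$. As $\gamma\to-\infty$, we have $h=F_1(e^{cd_1}-e^{d_1})(e^{c\rho d_2}-1+o(1))$, so $c=1$. As $\gamma\to\infty$, we then have $h=(e^{d_1}-1+o(1))\bar F_4(e^{\rho d_2}-e^{\rho_0d_2})$, so $\rho=\rho_0$.

Finally, suppose that $\lambda<L$. By the extremal choice of $u_\pm$, there are $v_1<u_-<v_2$ and $v_3<u_+<v_4$, arbitrarily close to $u_-$ and $u_+$ respectively, with $\phi(v_2)\ne c_-$ and $\psi(v_3)\ne c_+$. Choose them with $v_3-v_2>\lambda$ and $v_4-v_1<D$. Then $v_t=x_t'\beta_0+\gamma$ for some $\gamma$ and some $x$ satisfying \eqref{eq:x}. By \eqref{eq:AB}, $h(x,\gamma)\neq0$, a contradiction.

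\medskip
In both cases, the set of $\ell$ such that $(\theta_0,\ell)\in\cS$ is closed and contains $\ell^*<\bar\ell$. The smallest $\ell$ in $\cS$ is therefore attained, and only at $\theta_0$.

\subsection{Theorem~\ref{thm:est}}

Let $\ell_0=(\ell^*+\bar\ell)/2$, $w_0=w(\beta_0,\ell_0)$ and $\dot M=\E[\partial M(\theta_0)/\partial\theta'|X]$. Define
$$\Gamma(\xi)=\E[\chi_\xi w_0\dot M],\qquad H=\int\Gamma(\xi)'\Gamma(\xi)d\xi,\qquad C(X)=w_0\int\Gamma(\xi)'\chi_\xi\,d\xi,$$
and
\begin{equation}\label{eq:Sigma}
\Sigma=H^{-1}\,\E\big[C(X)M(\theta_0)M(\theta_0)'C(X)'\big]\,H^{-1}.
\end{equation}
Only a compact set of values of $\xi$ matters. Once normalized, the functions $\chi_\xi$ form an approximate identity as $r\to0$. Hence a bounded function $k(X)$ is almost surely nonnegative if and only if $\E[\chi_\xi k(X)]\ge0$ for all $\xi$.

\paragraph{First step: $H$ and $\Sigma$ are nonsingular.} Suppose that $Hv=0$. Since $\Gamma$ is continuous, $\Gamma(\xi)v=0$ for all $\xi$. Thus $w_0\dot Mv=0$ almost surely.

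In case (a), with $U$ and $V$ as in \eqref{eq:UV},
$$\dot Mv=e^{d_1}U\,(X_2-X_1)'v+e^{d_2}V\,(X_4-X_3)'v.$$
If $d_1,d_2>0$, then $U,V>0$, by Assumption~\ref{as:fe} and the signs and limits of $A$ and $B$. If $v\ne0$, choose $e$ with $e'\beta_0>0$ and $e'v\ne0$, and interior points $x,\tilde x$ of $\cX$ with $(\tilde x-x)'\beta_0>\ell_0\|\beta_0\|$. For small $\eta>0$, on a neighborhood of $(x,x+\eta e,\tilde x,\tilde x+\eta e)$, we have $w_0>0$ and the two terms of $\dot Mv$ are nonzero with the same sign. This is a contradiction.

In case (b), write $v=(v_b,v_\rho)$, and let $\tilde A,\tilde B$ be the analogues of $A,B$ for periods 5 to 8. On $\{w_0>0\}$, Theorem~\ref{thm:mom} gives $AB=A\tilde B=\tilde AB=0$. The first two components of $\dot Mv$ thus reduce to
$$e^{d_1}\,\E[F_1B\tilde B|X]\,(X_2-X_1)'v_b,\qquad e^{\rho_0d_2}\,\E[A\tilde A\bar F_4|X]\,(X_4-X_3)'(\rho_0v_b+v_\rho\beta_0).$$
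Take $x$ satisfying \eqref{eq:x} with $\lambda=\ell_0\|\beta_0\|$. At $x$, neither $A$ nor $B$ vanishes identically in $\gamma$. As in \eqref{eq:square}, both conditional expectations are then positive near $(x,x)$. Hence $v_b=0$, and then $v_\rho=0$.

So $H$ is nonsingular. For each value of $X$, the components of $M(\theta_0)$ are linearly independent functions of $Y$, and every value of $Y$ has positive probability. If $v'C(X)M(\theta_0)=0$ almost surely, we thus get $v'C(X)=0$ and $v'H=\E[v'C(X)\dot M]=0$. Hence $\Sigma$ is nonsingular too.

\paragraph{Second step: consistency.} Fix a local sequence, possibly constant, and let $\mathbb G_n=\sqrt n(\P_n-P_n)$. Consider the functions $\chi_\xi q_j(\theta,\ell)$, $\chi_\xi w(b,\ell)M(\theta)$ and $\chi_\xi w(b,\ell)\partial M(\theta)/\partial\theta'$, where $b$ varies separately from $\theta$. They are bounded and Lipschitz in their indices, uniformly in the data. The indices can be restricted to a compact set, since $w=0$ for large $\ell$. The bracketing numbers are therefore polynomial, uniformly over all distributions. By the maximal inequalities in \citet[Example 19.7, Lemma 19.34 and Corollary 19.35]{vdv}, $\mathbb G_n$ is uniformly $O_p(1)$ and asymptotically equicontinuous in the indices along $(P_n)$.

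Define $S$ as $S_n$, with $P$ in place of $\P_n$. It is continuous and nonnegative, and it vanishes exactly at the points of $\cS$. Since $P_n\to P$ in total variation, $\sup|S_n-S|=o_p(1)$.

Let $\ell_n^*=L_n/\|\beta_n\|$. Theorem~\ref{thm:id}.1, applied to $P_n$, gives $\sup_{\ell\ge\ell_n^*}S_n(\theta_n,\ell)=O_p(n^{-1/2})$. As $S_n$ is Lipschitz, with probability approaching one,
\begin{equation}\label{eq:ball}
\{(\theta,\ell):\|\theta-\theta_n\|\le n^{-1/3},\ \ell\ge\ell_n^*\}\subset\widehat\cS.
\end{equation}
In particular, $\tilde\ell\le\ell_n^*\le\ell^*+o(1)$.

Fix $\ell_1\in(\ell_0,\bar\ell)$. By Theorem~\ref{thm:id}, the zero set of $S$ in the compact set $\Theta\times[0,\ell_1]$ is $\{\theta_0\}\times[\ell^*,\ell_1]$. All points of $\widehat\cS$ with $\ell\le\ell_1$ thus lie within $o_p(1)$ of this segment. We obtain in turn that $(\tilde\theta,\tilde\ell)\to(\theta_0,\ell^*)$, $\hat\ell\to\ell_0$ and $\hat\theta\to\theta_0$ in probability.

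\paragraph{Third step: asymptotic normality.} Let $\Psi_n(\theta,\xi)=\P_n[\chi_\xi w(\tilde\beta,\hat\ell)M(\theta)]$. The function $g$ is Lipschitz in $b$, and $\ell_0\|\beta_0\|>L\ge\limsup L_n$. Hence, for $(b,\ell)$ in a fixed neighborhood of $(\beta_0,\ell_0)$ and $n$ large, $w(b,\ell)>0$ implies $g(\beta_n)>L_n$. By Theorem~\ref{thm:mom}, $\chi_\xi w(b,\ell)M(\theta_n)$ then has mean zero under $P_n$. Equicontinuity gives, uniformly in $\xi$,
$$\sqrt n\,\Psi_n(\theta_n,\xi)=\mathbb G_n[\chi_\xi w_0M(\theta_0)]+o_p(1).$$
Also, $\partial\Psi_n(\theta,\xi)/\partial\theta'=\Gamma(\xi)+o_p(1)$, uniformly in $\xi$ and over shrinking neighborhoods of $\theta_0$. Therefore
$$\Psi_n(\hat\theta,\xi)=\Psi_n(\theta_n,\xi)+(\Gamma(\xi)+o_p(1))(\hat\theta-\theta_n).$$
By \eqref{eq:ball}, $\theta_n$ is feasible in the problem defining $\hat\theta$. The $L^2(d\xi)$ norm of the left-hand side is thus $O_p(n^{-1/2})$. Since $H$ is nonsingular, $\hat\theta-\theta_n=O_p(n^{-1/2})$. By \eqref{eq:ball} again, $\hat\theta$ is an interior minimizer with probability approaching one. The first-order condition yields
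$$\sqrt n(\hat\theta-\theta_n)=-H^{-1}\,\mathbb G_n[C(X)M(\theta_0)]+o_p(1).$$
The function $C(X)M(\theta_0)$ is bounded and centered under $P$, and $P_n\to P$. The Lindeberg--Feller theorem completes the proof.

\subsection{Three lemmas on rough distributions}

\begin{lem}\label{lem:exist}
Every class that is unrestricted on $J$ contains cdfs that are rough on $J$, equal to $F_0$ outside $J$ and arbitrarily close to $F_0$ in the uniform norm.
\end{lem}

\noindent\emph{Proof.} Shrink $\omega$ so that $\omega\le\min(\eta,F_0',F_0,1-F_0)/2$, for a given $\eta\in(0,1)$. Let $(r_j)_{j\ge1}$ be dense in $J$ and linearly independent over $\mathbb Q$, so that its nonzero differences are distinct. Let $h_j(u)=\eta_j\zeta_j(u)[(u-r_j)^+]^3$, where $\zeta_j$ is $C^\infty$, has compact support in $J$ and equals one near $r_j$. Choose $\eta_j>0$ so small that $|h_j|+|h_j'|+|h_j''|\le2^{-j}\omega$ on $J$ and $h_j''$ is $2^{-j}$-Lipschitz. Then $F=F_0+\sum_jh_j$ belongs to the class. By dominated convergence, the one-sided derivatives of $F''$ can be computed term by term. They differ exactly at the points $r_j$. \hfill$\square$

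\medskip
For distinct reals $a_1,\dots,a_T$, let $p(\gamma)=(F_1,\dots,F_T)$. We say that period $t$ is in $J$ when $a_t+\gamma\in J$. The next lemma shows that the probabilities of such periods behave as free variables.

\begin{lem}\label{lem:free}
Let $F$ be rough on $J$, and let $Q$ be a polynomial such that $Q(p(\gamma))=0$ on an open interval $I$. Suppose that the periods in $\mathcal T$ are in $J$ for all $\gamma\in I$. Then, for all $\gamma\in I$, $Q(p)=0$ whenever $p_s=F(a_s+\gamma)$ for all $s\notin\mathcal T$.
\end{lem}

\noindent\emph{Proof.} The second derivative of $Q(p(\gamma))$ is $\sum_s\partial_sQ(p(\gamma))F''(a_s+\gamma)$ plus a $C^1$ function, and it vanishes on $I$. Subtracting its left derivative from its right derivative gives
$$\sum_s\partial_sQ(p(\gamma))\,\Delta(a_s+\gamma)=0,$$
where $\Delta$ is nonzero exactly on $Z$. Let $t\in\mathcal T$. For each $s\ne t$, at most one $\gamma$ has both $a_s+\gamma$ and $a_t+\gamma$ in $Z$. Hence $\partial_tQ(p(\gamma))=0$ on a dense subset of $I$, and thus on $I$. By iteration, all partial derivatives of $Q$ in the variables of $\mathcal T$ vanish at $p(\gamma)$. The result follows from Taylor's formula. \hfill$\square$

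\medskip
The map sending $r:\{0,1\}^T\to\R$ to $Q_r(p)=\sum_yr(y)\prod_tp_t^{y_t}(1-p_t)^{1-y_t}$ is a bijection onto the multi-affine polynomials, and $\E[r(Y)|X,\gamma]=Q_r(p(\gamma))$. Let $\cK(a)$ be the space of multi-affine $Q$ such that $Q(p(\gamma))=0$ for all $\gamma$.

\begin{lem}\label{lem:ker}
Let $F$ be rough on $J$ and $a_1<\dots<a_T$.
\begin{enumerate}
\item If $a_T-a_2<|J|$ or $a_{T-1}-a_1<|J|$, then $\cK(a)=\{0\}$.
\item If $T=3$, then $\cK(a)=\{0\}$.
\item Let $T=4$, let Assumptions~\ref{as:tails}--\ref{as:shape} hold and let $J=(u_-,u_+)$. Then $\cK(a)$ is spanned by $Q_{m(\beta_0)}$ if $a_3-a_2\ge L$, and equals $\{0\}$ otherwise.
\end{enumerate}
\end{lem}

\noindent\emph{Proof.} Let $Q\in\cK(a)$.

\medskip
\noindent\emph{Part 1.} On some interval of values of $\gamma$, $T-1$ given periods are in $J$. Expand $Q$ in the corresponding variables. The coefficients are affine in the remaining variable, and by Lemma~\ref{lem:free} they have infinitely many zeros. So $Q=0$.

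\medskip
\noindent\emph{Part 2.} Consider a plane arc along which both coordinates are strictly increasing. A nonzero bi-affine polynomial vanishing on it is not a product of univariate factors. It is thus irreducible and involves both variables. Two such polynomials are proportional, because they have infinitely many common zeros.

Fix $t$ and write $Q=Q_0+p_tQ_1$, where $Q_0,Q_1$ do not involve $p_t$. By Lemma~\ref{lem:free} with $\mathcal T=\{t\}$, both vanish on an arc of this kind. If $Q\ne0$, it is therefore the product of an affine function of $p_t$ and an irreducible polynomial involving exactly the other two variables. Taking $t=1$, no irreducible factor of $Q$ involves both $p_1$ and $p_3$. Taking $t=2$, one does. Hence $Q=0$.

\medskip
\noindent\emph{Part 3.} Let $e_t=c_-e^{a_t}$, $k_t=c_+e^{-a_t}$ and $z=e^\gamma$. Then $F_t=e_tz$ in the lower tail and $F_t=1-k_t/z$ in the upper tail. Define the polynomials
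$$Q_-(z,p_3,p_4)=Q(e_1z,e_2z,p_3,p_4),\qquad Q_+(p_1,p_2,s)=Q(p_1,p_2,1-k_3s,1-k_4s).$$
Let $\gamma$ increase. Just after period 4 enters $J$, the other periods are in the lower tail. By Lemma~\ref{lem:free}, $p_3-e_3z$ divides $Q_-$. Just after period 3 enters $J$, periods 1 and 2 are in the lower tail, and period 4 is either in $J$ or in the upper tail. By Lemma~\ref{lem:free}, $Q_-=0$ in the first case, and $z(1-p_4)-k_4$ divides $Q_-$ in the second. The degrees of $Q_-$ are at most $(2,1,1)$. Hence, for some constant $\kappa$,
$$Q_-=\kappa\,(p_3-e_3z)\,(z(1-p_4)-k_4).$$
The same argument, just before periods 1 and 2 leave $J$, gives
$$Q_+=\kappa'\,(1-p_2-k_2s)\,(sp_1-e_1).$$
Computing $Q(e_1z,e_2z,1-k_3s,1-k_4s)$ in both ways, we get, for all $(z,s)$,
$$\kappa k_4\,(1-k_3s-e_3z)(zs-1)=\kappa'e_1\,(1-k_2s-e_2z)(zs-1).$$
Since $e_2\neq e_3$, we have $\kappa=\kappa'=0$. Thus $Q$ is divisible by $e_2p_1-e_1p_2$ and by $k_3(1-p_4)-k_4(1-p_3)$. Being multi-affine, it is a constant multiple of their product, hence of $Q_{m(\beta_0)}$.

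If $a_3-a_2\ge L$, then $Q_{m(\beta_0)}\in\cK(a)$ by Theorem~\ref{thm:mom}. Otherwise, periods 2 and 3 are in $J$ together on some interval. The coefficient of $p_2p_3$ in $Q_{m(\beta_0)}$ is a nonzero constant, so $Q_{m(\beta_0)}\notin\cK(a)$ by Lemma~\ref{lem:free}. \hfill$\square$

\subsection{Theorem~\ref{thm:eff}}

Since $F$ is $C^1$ and $f/[F(1-F)]\le2$, the model is differentiable in quadratic mean in $\beta$, with a bounded score $\sigma$. The scores for the distribution of $(X,\gamma)$ are the functions $\E[k(X,\gamma)|Y,X]$, with $k$ centered and square integrable. The efficient score is the projection of $\sigma$ on their orthogonal complement among centered functions, namely on
$$\{r(Y,X)\in L^2:\ \E[r(Y,X)|X,\gamma]=0\}.$$
See \citet[Sections 25.4--25.5]{vdv}; the same reduction is used by \cite{ddm}.

By Assumption~\ref{as:fe} and continuity in $\gamma$, $r$ lies in this space if and only if $Q_{r(\cdot,X)}\in\cK(a)$ almost surely. By Lemma~\ref{lem:ker}.3, this means that $r=k(X)\mathbf 1\{a_3-a_2\ge L\}m(\beta_0)$ for some $k$. The efficient score is therefore
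$$\mathbf 1\{a_3-a_2\ge L\}\,\Omega^{-1}\,\E[\sigma\,m(\beta_0)|X]\,m(\beta_0).$$
The event $a_3-a_2=L$ is null. If $a_3-a_2>L$, then $\E_\beta[m(\beta)|X]=0$ for all $\beta$ near $\beta_0$. Differentiating gives $\E[\sigma\,m(\beta_0)|X]=-R$, so the information is $I_0$. It is nonsingular by the first step of the proof of Theorem~\ref{thm:est}, which used only values of $X$ with $a_1<\dots<a_4$.

\medskip
We turn to density. For a bounded open interval $J$, let $F_J$ be the cdf of the sum of a standard Laplace variable and an independent variable whose density is $C^\infty$ and positive exactly on $J$. Then $F_J$ is smooth, has exponential tails of rate one outside $J$, and satisfies
\begin{equation}\label{eq:strict}
0<F_J'<\min(F_J,1-F_J)\quad\text{on }J.
\end{equation}
Let $F_0$ be any cdf with these three properties, and put
\begin{equation}\label{eq:omega}
\omega=\tfrac12\min\big(F_0',\ \min(F_0,1-F_0)-F_0'\big).
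\end{equation}
If $|J|<D$, all perturbations of $F_0$ allowed by this $\omega$ satisfy Assumptions~\ref{as:tails}--\ref{as:shape}, with $L\le|J|$.

Now let $F$ satisfy these assumptions, and let $J=(u_--\eta,u_++\eta)$ with $\eta>0$ small. Let $F^\eta$ be the convolution of $F$ with a $C^\infty$ density supported in $[-\eta,\eta]$. The inequalities $f\le F$ and $f\le1-F$ are preserved by convolution and mixing. Thus $F_0=(1-\eta)F^\eta+\eta F_J$ has the three properties, and it converges uniformly to $F$ as $\eta\to0$. Lemma~\ref{lem:exist} provides a nearby cdf that is rough on $J$. Its central interval is exactly $J$, because $Z$ is dense in $J$.

\subsection{Theorem~\ref{thm:neg}}

Let $\pi_x$ be the distribution of $\gamma$ given $X=x$, and let $\mathbf p(a,\gamma)=(\prod_{t\in\mathcal T}F(a_t+\gamma))_{\mathcal T\subset\{1,\dots,T\}}$. The distribution of $Y$ given $X=x$ is determined by $\int\mathbf p(a,\gamma)d\pi_x$. Consider another slope $b$, with indices $\tilde a_t=x_t'b$. We say that $x$ is \emph{matched} if there is a function $h$ with $|h|\le1/2$ such that
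\begin{equation}\label{eq:match}
\int\mathbf p(\tilde a,\gamma)\,h(\gamma)\,d\mu=\int[\mathbf p(a,\gamma)-\mathbf p(\tilde a,\gamma)]\,d\pi_x.
\end{equation}
The component $\mathcal T=\emptyset$ shows that $\pi_x+h\mu$ is then a probability measure. Together with $b$, it reproduces the distribution of $Y$ given $X=x$. We solve such equations by the following formula, which is measurable in $x$. If $\Phi$ is a bounded vector function with nonsingular Gram matrix $\Xi=\int\Phi\Phi'd\mu$, then
\begin{equation}\label{eq:solve}
h=\Phi'\Xi^{-1}e\quad\text{satisfies}\quad\int\Phi h\,d\mu=e\quad\text{and}\quad|h|\le\sup\|\Phi\|\,\|\Xi^{-1}\|\,\|e\|.
\end{equation}

Let $b=\beta_0+\delta v$, so that the right-hand side of \eqref{eq:match} is $O(\delta)$ uniformly in $x$. Let $P_\delta$ be generated by $b$, using $\pi_x+h\mu$ on a set $E_\delta$ of matched points and $\pi_x$ elsewhere. A nonnegative $C^2$ function $k$ on $\R$ satisfies $k'^2\le2k\sup|k''|$. Hence $\sqrt F$ and $\sqrt{1-F}$ are Lipschitz, and the distributions of $Y$ given $(X,\gamma)$ under $b$ and $\beta_0$ are at Hellinger distance $O(\delta)$, uniformly. Mixing over $\gamma$ does not increase this distance. Therefore
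\begin{equation}\label{eq:hell}
d_H^2(P_\delta,P)\le C\delta^2\,\P(X\notin E_\delta).
\end{equation}
The sequence $\beta_0+\delta_nv$ is indistinguishable from $\beta_0$ as soon as $n\,d_H^2(P_{\delta_n},P)\to0$.

\subsubsection*{Part 2}

By Lemma~\ref{lem:ker}.1, $\cK(a)=\{0\}$ almost surely. We use nothing else about $J$. For almost every $x$, the Gram matrix of $\mathbf p(a,\cdot)$ is then nonsingular, and it is continuous in $a$. By \eqref{eq:solve}, almost every $x$ is matched for all small $\delta$. We can thus take $\P(X\notin E_\delta)\to0$, so $d_H^2(P_\delta,P)=o(\delta^2)$. It suffices to let $\sqrt n\,\delta_n$ tend to infinity slowly enough.

\subsubsection*{Part 1}

If $T=2$, we can append a third period with an independent regressor that is uniform on $\cX$, and discard it after the construction. We thus suppose that $T=3$. Let $F_{12}$, $F_{23}$ and $F_{123}$ be the divided differences of $F(\cdot+\gamma)$ at the corresponding points $a_t$, and define
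$$\Phi(a,\gamma)=\big(1,\ F_1,\ F_{12},\ F_{123},\ F_2F_3,\ F_3F_{12},\ F_{12}F_{23}-F_2F_{123},\ F_1F_2F_3\big)'.$$
Divided differences are averages of derivatives of $F$. Hence $\Phi$ is defined when some $a_t$ coincide, and it is bounded and Lipschitz in $a$, uniformly in $\gamma$. Up to sign, its fifth to seventh components are $F_1F_2F_3$ times the divided differences of $1/F$ of orders 0, 1 and 2. For $a_1<a_2<a_3$, we thus have $\Phi=N(a)\mathbf p$ with $N(a)$ invertible. Each row of $N(a)$ is homogeneous in $a$, of degree $0$, $-1$ or $-2$, and on bounded sets
\begin{equation}\label{eq:N}
\|N(a)\|\le\frac{C}{(a_2-a_1)(a_3-a_2)}.
\end{equation}

\paragraph{First step: the components of $\Phi(a,\cdot)$ are linearly independent for all $a_1\le a_2\le a_3$.} For distinct $a_t$, this is Lemma~\ref{lem:ker}.2.

If exactly two of the $a_t$ coincide, the components span the same space as the eight products of an element of $\{1,F(u),F(u)^2,F'(u)\}$ and an element of $\{1,F(u+d)\}$. Here $u$ is a translate of $\gamma$ and $d\ne0$. A linear relation among these products reads
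$$k(F(u+d))\,F'(u)+Q(F(u),F(u+d))=0,$$
with $k$ affine and $Q$ a polynomial. If $k(F(u+d))\ne0$ at some $u\in Z$, then $F'$ is $C^2$ near $u$, which is false. So $k=0$, and Lemma~\ref{lem:free} then gives $Q=0$.

If the three $a_t$ coincide, a linear relation reads
$$(c_1-c_2F)F''/2+c_2F'^2+(c_3+c_4F)F'+Q(F)=0,$$
with $Q$ a polynomial of degree at most three. As $F''$ is not differentiable on $Z$, $c_1-c_2F$ vanishes on $Z$. Hence $c_1=c_2=0$. The previous argument then gives $c_3=c_4=0$, and finally $Q=0$.

By compactness, the inverse of the Gram matrix of $\Phi(a,\cdot)$ is bounded on bounded sets of ordered $a$. Label the periods so that $\tilde a$ is increasing, and multiply \eqref{eq:match} by $N(\tilde a)$. By \eqref{eq:solve}, there is $\eta>0$ such that, for all $b$ near $\beta_0$, any $x$ with distinct $\tilde a_t$ is matched when
$$e:=N(\tilde a)\int[\mathbf p(a,\gamma)-\mathbf p(\tilde a,\gamma)]\,d\pi_x\quad\text{satisfies}\quad\|e\|\le\eta.$$

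\paragraph{Second step: conclusion.} If $b=c\beta_0$, then $N(ca)=\Lambda_cN(a)$, where $\Lambda_c$ is diagonal with entries in $\{1,c^{-1},c^{-2}\}$. Thus
$$e=\int[\Lambda_c\Phi(a,\gamma)-\Phi(ca,\gamma)]\,d\pi_x=O(|c-1|),$$
uniformly in $x$. For $c$ close to one, almost every $x$ is matched, which proves observational equivalence.

If $b=\beta_0+\delta v$, then by \eqref{eq:N}, $x$ is matched whenever $(\tilde a_2-\tilde a_1)(\tilde a_3-\tilde a_2)\ge C'\delta$, for a suitable $C'$. The vector $\tilde a$ has a bounded density and a bounded support, uniformly in small $\delta$. Hence $\P(X\notin E_\delta)=O(\delta\log(1/\delta))$. By \eqref{eq:hell}, $n\,d_H^2(P_{\delta_n},P)=O(n\delta_n^3\log(1/\delta_n))$, which tends to zero when $\delta_n=o((n\log n)^{-1/3})$.

\subsection{Theorem~\ref{thm:main}}

Suppose that $T\ge4$ and $|J|<D$. The class of cdfs satisfying Assumptions~\ref{as:tails}--\ref{as:shape} with $L\le|J|$ is unrestricted on $J$: take $F_0=F_J$ as in \eqref{eq:strict} and $\omega$ as in \eqref{eq:omega}. Assumptions~\ref{as:model} and \ref{as:fe}, and convergence in total variation, are preserved when only four periods are kept. Theorem~\ref{thm:est}, in case (a), shows that $\beta_0$ is root-$n$ estimable over this class.

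\medskip
Conversely, suppose that $T\le3$ or $|J|\ge D$, and let $\mathcal F$ be unrestricted on $J$. By Lemma~\ref{lem:exist}, it contains a cdf that is rough on $J$. By Theorem~\ref{thm:neg}, some sequence $\beta_n\to\beta_0$ with $\sqrt n\|\beta_n-\beta_0\|\to\infty$ is indistinguishable from $\beta_0$. In particular, $P_n\to P$ in total variation. If $\beta_0$ were root-$n$ estimable, $\sqrt n(\hat\beta-\beta_0)$ would be bounded in probability under $P$, hence also under $P_n$. So would $\sqrt n(\hat\beta-\beta_n)$, a contradiction.

\subsection{Proposition~\ref{prop:tails}}

By Part 2 of the proof of Theorem~\ref{thm:neg} and the argument just given, $\cK(a)\ne\{0\}$ with positive probability. Take such an $a$, ordered so that $a_1<\dots<a_4$, with $a_4-a_1<D\le2|J|$. By Lemma~\ref{lem:ker}.1, $a_3-a_1\ge|J|$, so $a_4-a_3<|J|$. Just after period 3 enters $J$, periods 3 and 4 are thus in $J$, while periods 1 and 2 are to its left. Let $d=a_2-a_1$. By Lemma~\ref{lem:free}, there is $(c_0,\dots,c_3)\ne0$ such that
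$$c_0+c_1F(u)+c_2F(u+d)+c_3F(u)F(u+d)=0$$
on an interval. By analyticity, this holds for all $u<\inf J-d$. Letting $u\to-\infty$ gives $c_0=0$. With $G=1/F$, we obtain $c_1G(u+d)+c_2G(u)+c_3=0$, and $c_1c_2\neq0$ because $G'<0$. Differentiating shows that $G''/G'$ has period $d$ on $(-\infty,\inf J)$.

This holds for a set of values of $d$ of positive Lebesgue measure. The continuous function $G''/G'$ is therefore a constant $-\alpha$. Since $G(u)\to\infty$ as $u\to-\infty$, we have $\alpha\ge0$. Integrating gives the first form if $\alpha>0$ and the second if $\alpha=0$. The upper tail is treated by replacing $(Y_t,X_t,\gamma,\eps_t)$ with $(1-Y_t,-X_t,-\gamma,-\eps_t)$.

\end{document}
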